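# A SHARP ONE-QUARTER LAW FOR UNIFORMLY ASYMPTOTICALLY REGULAR NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{S(t):t\ge0\}$ be a uniformly asymptotically regular nonexpansive semigroup with a common fixed point on a closed subset of a Banach space. It is shown that $S(t)$ converges exponentially fast, uniformly on bounded sets, if
$$\limsup_{n\to\infty}n\operatorname{Lip}\big(S(n+1)-S(n)\big)<\frac14\quad\text{or}\quad\limsup_{s\to\infty}\operatorname{Lip}\big(S(2s)-S(s)\big)<3-2\sqrt2 .$$
The corresponding linear constants are $1/e$ and $1/4$. Both nonlinear constants are attained by one convex gradient flow on the unit ball of $\ell^2$ which has an orbit that does not converge in norm. For orbits with a given power rate of convergence we find the sharp intermediate constants, which tend to the linear ones. If the Lipschitz constant is replaced by the supremum over a bounded domain, a nonincreasing rate of asymptotic regularity forces convergence exactly when it is integrable.

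## 1. Introduction

Let $C$ be a nonempty closed subset of a Banach space $E$. Mappings $S(t):C\to C$, $t\ge0$, form a *semigroup* if $S(0)=I$ and $S(s+t)=S(s)S(t)$. The semigroup is *nonexpansive* if its orbits are continuous and each $S(t)$ is $1$-Lipschitz. We write $F$ for its set of common fixed points. It is *uniformly asymptotically regular* (u.a.r.) if
$$\lim_{s\to\infty}\ \sup_{x\in D}\|S(s+t)x-S(s)x\|=0 \tag{1.1}$$
for each $t\geq 0$ and each bounded $D\subset C$.

In 2012, Zhang [9] studied a viscosity method in Hilbert space which combines an inverse strongly monotone mapping with a u.a.r. semigroup, sampled at arbitrary times $t_n\to\infty$. The hypothesis there is (1.1), but the proof compares $S(t_{n+1})$ with $S(t_n)$ by means of
$$\lim_{s\to\infty}\ \sup_{x\in D,\ t\ge0}\|S(s+t)x-S(s)x\|=0. \tag{1.2}$$
Condition (1.2) says that $S(t)$ converges uniformly on $D$. It does not follow from (1.1). Our subject is this implication, rather than the convergence theorem of [9]:

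*How fast must the limit in (1.1) be approached for (1.2) to follow?*

For linear operators there is a well-known answer. In 1950, Hille [7] found the constant $1/e$ in a related problem at $t=0$. In 1983, Esterle [5] proved that $n\|T^{n+1}-T^n\|$ stays away from zero if $T\ne I$ has spectrum $\{1\}$. In 2004, Kalton, Montgomery-Smith, Oleszkiewicz and Tomilov [8] showed that the powers of a bounded linear operator converge in norm if
$$\limsup_{n\to\infty}n\|T^{n+1}-T^n\|<1/e,$$
and that $1/e$ is sharp. For $\|S(\lambda t)-S(t)\|$ the critical constant is $(\lambda-1)\lambda^{-\lambda/(\lambda-1)}$, which is $1/4$ for $\lambda=2$; see Esterle and Mokhtari [6] for integer $\lambda$ and $t\to0$. These results rest on functional calculus, and we know of no earlier nonlinear version.

The operator norm has two nonlinear counterparts: the supremum over a bounded set, and the Lipschitz constant $\operatorname{Lip}$. In this paper we answer the question for both. Put
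$$L=\limsup_{n\to\infty}n\operatorname{Lip}\big(S(n+1)-S(n)\big),\qquad L_\lambda=\limsup_{s\to\infty}\operatorname{Lip}\big(S(\lambda s)-S(s)\big)\quad(\lambda>1).$$
We prove that a u.a.r. nonexpansive semigroup with $F\neq\emptyset$ satisfies (1.2), at an exponential rate, if
$$L<\frac14\qquad\text{or}\qquad L_\lambda<\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\ \text{ for some }\lambda>1 .$$
At equality even the norm convergence of orbits can fail, for a semigroup generated by an inverse strongly monotone gradient in Hilbert space. Thus the linear laws survive, but with smaller constants. Our general statement, Theorem 3.1, does not require nonexpansiveness and contains the above convergence theorem of [8] as a limiting case. For the supremum norm there is no such law (Theorem 3.6).

The counterexamples start from Baillon's nonconvergent gradient flow [1]. Changing the speed of gradient curves is a familiar device; see, for example, [4]. The work here lies in controlling all orbits at once with the exact constants.

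## 2. Preliminaries

For $p\ge1$ and $\lambda>1$ define
$$\Gamma_p=\max_{\sigma\ge0}\frac{p\sigma}{(1+\sigma)^{p+1}}=\Big(\frac p{p+1}\Big)^{p+1},\qquad \gamma_p(\lambda)=\max_{\sigma\ge0}\big[(1+\sigma)^{-p}-(1+\lambda\sigma)^{-p}\big].$$
Then $0<\gamma_p(\lambda)<1$, and
$$\Gamma_1=\frac14,\qquad \gamma_1(\lambda)=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}.$$
As $p\to\infty$, $\Gamma_p\to1/e$ and $\gamma_p(\lambda)\to\max_\sigma(e^{-\sigma}-e^{-\lambda\sigma})=(\lambda-1)\lambda^{-\lambda/(\lambda-1)}$. Taking $\sigma=1/p$ in the definition of $\gamma_p$ gives
$$\liminf_{\beta\to\infty}\beta\,\gamma_p(1+1/\beta)\ge\Gamma_p. \tag{2.1}$$

Below, $\mathbb T$ is either $[0,\infty)$ or $\{0,1,2,\dots\}$. The next lemma takes the place of functional calculus.

**Lemma 2.1.** *Let $q\ge0$, $p=q+1$, and let $y:\mathbb T\to E$ satisfy $\sup_t(1+t)^q\|y(t)-z\|<\infty$ for some $z\in E$. Put $u(t)=y(t+1)-y(t)$ and, for real $t\ge0$,*
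$$V(t)=\sup\{\|u(\tau)\|:\tau\in\mathbb T,\ \tau\ge t\}.$$
*Suppose that $\beta>0$, $j_0\ge1$, $0<c<\gamma_p(1+1/\beta)$ and*
$$\|u(t+j)-u(t)\|\le cV(t-\beta j) \tag{2.2}$$
*for all integers $j\ge j_0$ and all $t\in\mathbb T$ with $t\ge\beta j$. Then $V(t)\le e^{p-\rho t}V(0)$ for all $t\geq0$, where $\rho>0$ depends only on $p,\beta,j_0,c$.*

*Proof.* We first show that
$$\sup_{t\ge0}t^pV(t)<\infty. \tag{2.3}$$
Since $c<1$, there is $\theta\in(0,1)$ with $c\theta^{-p}<1$. For large $t\in\mathbb T$ let $J=\lfloor(1-\theta)t/(2\beta)\rfloor$. Averaging (2.2) over $J\le j<2J$ gives
$$\|u(t)\|\le\frac{\|y(t+2J)-y(t+J)\|}{J}+cV(\theta t)\le K_1t^{-p}+cV(\theta t)$$
for some constant $K_1$. The right side is nonincreasing in $t$. So for all large real $t$,
$$t^pV(t)\le K_1+c\theta^{-p}\,(\theta t)^pV(\theta t).$$
Taking suprema over $[0,T]$ gives a bound independent of $T$, which proves (2.3).

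Next choose $\sigma>0$ with $c<(1+\sigma)^{-p}-(1+\sigma+\sigma/\beta)^{-p}$. For $\kappa=\sigma/(\beta(1+\sigma))$ this inequality reads
$$(1+\kappa)^{-p}+c(1-\beta\kappa)^{-p}<1.$$
Hence there are $0<\kappa_1<\kappa_2<1/\beta$ such that, with $\eta=1-\beta\kappa_2$,
$$\vartheta:=(1+\kappa_1)^{-p}+c\eta^{-p}<1.$$
Put $t_0=\max\{j_0/\kappa_1,\,1/(\kappa_2-\kappa_1)\}$. For real $r\ge1$ let
$$M_r(t)=\sup_{\tau\ge t}\tau^{pr}V(\tau)\in[0,\infty].$$

If $t\ge t_0r$, the interval $[\kappa_1t/r,\kappa_2t/r]$ contains an integer $j\ge j_0$, and $t-\beta j\ge\eta t$. From (2.2) and the monotonicity of $V$,
$$V(t)\le V(t+j)+cV(t-\beta j).$$
Bernoulli's inequality gives $(1+j/t)^r\ge1+\kappa_1$ and $(1-\beta j/t)^r\ge\eta$. Multiplying by $t^{pr}$, we obtain $t^{pr}V(t)\le\vartheta M_r(\eta t)$. Therefore
$$M_r(t)\le\vartheta M_r(\eta t),\qquad t\ge t_0r. \tag{2.4}$$

Suppose that $M_r(0)<\infty$. Iterating (2.4) gives $M_r(t)=O(t^{-d})$, where $d=\log\vartheta/\log\eta>0$ does not depend on $r$. Thus $M_{r'}(0)<\infty$ for $1\le r'\le r+d/p$. Starting from (2.3), we conclude that $M_r(0)<\infty$ for every $r\geq1$.

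By (2.4) again,
$$M_r(0)\le\max\{(t_0r)^{pr}V(0),\ \vartheta M_r(0)\}.$$
Since $M_r(0)$ is finite and $\vartheta<1$, it follows that
$$V(t)\le(t_0r/t)^{pr}V(0),\qquad t>0,\ r\ge1.$$
For $t\ge et_0$ take $r=t/(et_0)$. For smaller $t$ use $V(t)\le V(0)$. This proves the lemma with $\rho=p/(et_0)$. $\square$

We recall some facts from [3]. Let $\varphi$ be a proper lower semicontinuous convex function on a real Hilbert space, with minimum $0$. The inclusion $y'\in-\partial\varphi(y)$ defines a nonexpansive semigroup on the closure of the domain of $\varphi$. Every orbit lies in $D(\partial\varphi)$ for $t>0$. An orbit starting there is Lipschitz, and $\int_0^\infty\|y'\|^2\le\varphi(y(0))$. The Moreau envelope $\varphi_\varepsilon$ is convex and has the same minimum and minimizers as $\varphi$. Its gradient is $1/\varepsilon$-Lipschitz, and
$$\nabla\varphi_\varepsilon(z)\in\partial\varphi\big(z-\varepsilon\nabla\varphi_\varepsilon(z)\big).$$

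**Lemma 2.2.** ([1]) *There is a proper lower semicontinuous convex function on $\ell^2$ which attains its minimum and whose semigroup has an orbit that does not converge in norm.*

The standard estimate for the Yosida approximation turns this into a smooth example. Let $B$ be the closed unit ball of $\ell^2$.

**Lemma 2.3.** *There are a convex function $\psi:\ell^2\to[0,\infty)$ with $\psi(0)=0$ and $1$-Lipschitz gradient, and a point $x_*\in B$, such that the solution of $z'=-\nabla\psi(z)$, $z(0)=x_*$, does not converge in norm.*

*Proof.* Let $\varphi$ and the orbit $y$ be given by Lemma 2.2. We may assume that $\varphi(0)=0=\min\varphi$ and $y(0)\in D(\partial\varphi)$. Let $z'=-\nabla\varphi_\varepsilon(z)$ with $z(0)=y(0)$. Since $-z'\in\partial\varphi(z+\varepsilon z')$, monotonicity gives, almost everywhere,
$$\langle z'-y',z-y\rangle\le\varepsilon\langle y'-z',z'\rangle\le\frac\varepsilon4\|y'\|^2 .$$
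Hence $\|z(t)-y(t)\|^2\le\varepsilon\varphi(y(0))/2$ for all $t$. As $y(t)$ is not Cauchy for $t\to\infty$, neither is $z(t)$ when $\varepsilon$ is small. Take $a>\|y(0)\|$, $\psi(x)=\varepsilon a^{-2}\varphi_\varepsilon(ax)$ and $x_*=y(0)/a$. The orbit of $x_*$ is $z(\varepsilon t)/a$. $\square$

We fix this $\psi$. Convexity and the Lipschitz bound give
$$\|\nabla\psi\|^2\le2\psi\ \text{ on }\ell^2,\qquad \psi\le\|\nabla\psi\|\le1\ \text{ and }\ \psi\le\tfrac12\ \text{ on }B. \tag{2.5}$$

**Lemma 2.4.** *Let $m:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$. Then $A_m=m(\psi)\nabla\psi$ is the gradient of a convex function, and $x'=-A_mx$ defines a nonexpansive semigroup $S_m$ on $B$ which fixes $0$. If $\psi(x)>0$, then $\psi(S_m(t)x)>0$ for all $t$. The orbit $S_m(t)x_*$ does not converge in norm.*

*Proof.* The function $x\mapsto\int_0^{\psi(x)}m$ is convex, has gradient $A_m$, and is minimal at $0$. Its semigroup therefore fixes $0$ and preserves $B$.

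Let $z'=-\nabla\psi(z)$, $z(0)=x$ and $\psi(x)>0$. By (2.5), $\psi(z)'\ge-2\psi(z)$, so $0<\psi(z(\tau))\le\psi(x)$. Hence
$$t(\tau)=\int_0^\tau\frac{d\sigma}{m(\psi(z(\sigma)))}$$
is a $C^1$ diffeomorphism of $[0,\infty)$, and $S_m(t(\tau))x=z(\tau)$. This gives the last two assertions. $\square$

## 3. Main results

**Theorem 3.1.** *Let $\{S(t):t\in\mathbb T\}$ be a semigroup, not necessarily nonexpansive, on a subset $C$ of a Banach space $E$, and let $q\ge0$. Assume one of the following:*

(a) *$L<\Gamma_{q+1}$;*

(b) *$\mathbb T=[0,\infty)$ and $L_\lambda<\gamma_{q+1}(\lambda)$ for some $\lambda>1$.*

*Then there are $K,\rho>0$ with the following property. Whenever $x\in C$ and $\sup_t(1+t)^q\|S(t)x-z\|<\infty$ for some $z\in E$, we have*
$$\|S(t+1)x-S(t)x\|\le Ke^{-\rho t}\sup_{\tau\in\mathbb T}\|S(\tau+1)x-S(\tau)x\|,\qquad t\in\mathbb T. \tag{3.1}$$
*For $q=0$ this applies to every bounded orbit.*

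*Proof.* Put $p=q+1$ and $y(t)=S(t)x$, and define $u$ and $V$ as in Lemma 2.1. For $s\le t$ in $\mathbb T$, apply $S(s+j)-S(s)$ to the points $y(t-s+1)$ and $y(t-s)$. This gives
$$\|u(t+j)-u(t)\|\le\operatorname{Lip}\big(S(s+j)-S(s)\big)\,V(t-s), \tag{3.2}$$
whenever this Lipschitz constant is finite.

In case (a), choose $L<L'<\Gamma_p$. By (2.1) there is a positive integer $\beta$ with $c:=L'/\beta<\gamma_p(1+1/\beta)$. For large $j$ and $s=\beta j$,
$$\operatorname{Lip}\big(S(s+j)-S(s)\big)\le\sum_{n=s}^{s+j-1}\frac{L'}n\le c .$$

In case (b), choose $L_\lambda<c<\gamma_p(\lambda)$ and $\beta=1/(\lambda-1)$. For $s=\beta j$ we have $s+j=\lambda s$, so the same Lipschitz constant is at most $c$ for large $j$.

In both cases (3.2) gives (2.2), with $\beta,j_0,c$ independent of $x$. Lemma 2.1 now yields (3.1). $\square$

**Corollary 3.2.** *Let $\{S(t):t\ge0\}$ be a u.a.r. nonexpansive semigroup on a closed subset $C$ of a Banach space, with $F\ne\emptyset$. Suppose that $L<1/4$, or that $L_\lambda<(\sqrt\lambda-1)/(\sqrt\lambda+1)$ for some $\lambda>1$. Then there are a nonexpansive retraction $R:C\to F$ and constants $K',\rho>0$ such that*
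$$\|S(t)x-Rx\|\le K'e^{-\rho t}\operatorname{dist}(x,F),\qquad x\in C,\ t\ge0 .$$
*In particular, (1.2) holds for every bounded $D\subset C$.*

*Proof.* All orbits are bounded, and the supremum in (3.1) equals $\|S(1)x-x\|\le2\operatorname{dist}(x,F)$. Summing (3.1) shows that $Rx=\lim_nS(n)x$ exists and that the estimate holds at integer times. By (1.1),
$$\|S(t)Rx-Rx\|=\lim_n\|S(n+t)x-S(n)x\|=0,$$
so $Rx\in F$. Clearly $R$ is nonexpansive and fixes $F$. Finally, $\|S(t)x-Rx\|\le\|S(\lfloor t\rfloor)x-Rx\|$. $\square$

We now show that a single semigroup attains all these constants.

**Theorem 3.3.** *There is an inverse strongly monotone gradient on $\ell^2$ whose semigroup fixes $0$, is u.a.r. on the unit ball $B$, satisfies on $B$*
$$L=\frac14,\qquad L_\lambda=\frac{\sqrt\lambda-1}{\sqrt\lambda+1}\quad\text{for every }\lambda>1,$$
*and has an orbit in $B$ that does not converge in norm.*

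*Proof.* In Lemma 2.4 take $m(\ell)=\exp(-\ell^{-2})$, $m(0)=0$, and write $A=A_m$, $S=S_m$. By (2.5),
$$\operatorname{Lip}A\le\sup_{\ell\geq0}\big(m(\ell)+2\ell m'(\ell)\big)<3 .$$
So $\langle Ax-Ay,x-y\rangle\ge\frac13\|Ax-Ay\|^2$ by the Baillon–Haddad theorem [2]. The orbit of $x_*$ does not converge. It remains to prove (1.1) and to compute the constants.

*Step 1. Estimates along one orbit.* Let $x\in B$ with $\psi(x)>0$. Along $x(t)=S(t)x$ put
$$\ell=\psi(x(t)),\qquad N=\|\nabla\psi(x(t))\|,\qquad \nu=\frac{\nabla\psi(x(t))}N,\qquad w=\frac1{m(\ell)},$$
and let $w_0=w(0)$. Then, using (2.5),
$$x'=-\frac Nw\nu,\qquad \ell'=-\frac{N^2}w,\qquad b:=w'=\frac{2N^2}{\ell^3}\ge\frac2\ell .$$
The function $N\nu=\nabla\psi(x(t))$ is locally Lipschitz, and $\|(N\nu)'\|\le\|x'\|$ almost everywhere. Since $\nu'\perp\nu$, we get almost everywhere
$$|N'|\le\frac Nw,\qquad\|\nu'\|\le\frac1w,\qquad\frac{b'}b=\frac{2N'}N+\frac{3N^2}{w\ell}\le\frac8w .$$
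Consequently
$$\Big(\frac{w-w_0}b\Big)'=1-\frac{(w-w_0)b'}{b^2}\ge1-\frac8b\ge1-4\ell .$$
Now $\ell\le1/2$ and $\ell'\le-m(\ell)\ell^2$, so $\ell(t)\to0$ uniformly in $x$. Hence $b\to\infty$ and $(w-w_0)/b\ge(1-o(1))t$, both uniformly in $x$. In particular $t/w\to0$ uniformly.

Thus for each $\varepsilon>0$ there is $t_\varepsilon>0$, independent of $x$, such that
$$tw'\le(1+\varepsilon)(w-w_0),\qquad\frac{3tw'}{w^2}+\frac2w\le\frac\varepsilon t,\qquad t\ge t_\varepsilon. \tag{3.3}$$

*Step 2. Two nearby orbits.* Since $m$ is smooth and $\nabla\psi$ is $1$-Lipschitz, there is $K_0$ such that, for $z,z+\delta\in B$,
$$\big\|A(z+\delta)-Az-m'(\psi(z))\langle\nabla\psi(z),\delta\rangle\nabla\psi(z)\big\|\le m(\psi(z))\|\delta\|+K_0\|\delta\|^2. \tag{3.4}$$
Fix $T>t_\varepsilon$. Let $y\in B$ be so close to $x$ that $h=\|y-x\|$ satisfies $K_0h\le1/w(T)$. Put $\delta(t)=S(t)y-S(t)x$, so that $\|\delta\|\le h$. As $m'(\ell)N^2=w'/w$, (3.4) gives on $[0,T]$
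$$\Big\|\delta'+\frac{w'}w\,\xi\nu\Big\|\le\frac{2h}w,\qquad\text{where }\xi=\langle\nu,\delta\rangle .$$
Together with $\|\nu'\|\le1/w$, this yields $|(w\xi)'|\le3h$ almost everywhere. So $|\xi|\le h(w_0+3t)/w$. By (3.3),
$$\|\delta'(t)\|\le h\Big(\frac{w_0w'}{w^2}+\frac\varepsilon t\Big),\qquad t_\varepsilon\le t\le T. \tag{3.5}$$

*Step 3. The constants.* Let $s\ge t_\varepsilon$, $\tau\ge0$ and $\lambda>1$, and take $T\ge\max\{s+\tau,\lambda s\}$. By (3.3), for $t\ge t_\varepsilon$,
$$\frac{tw_0w'}{w^2}\le(1+\varepsilon)\frac{w_0}w\Big(1-\frac{w_0}w\Big)\le\frac{1+\varepsilon}4 .$$
Hence (3.5) gives
$$\|\delta(s+\tau)-\delta(s)\|\le\Big(\frac14+2\varepsilon\Big)\frac\tau s\,h. \tag{3.6}$$
Next put $\sigma=w(s)/w_0-1>0$. Integrating the first inequality in (3.3) gives $w(\lambda s)/w_0-1\le\lambda^{1+\varepsilon}\sigma$. So (3.5) also gives
$$\begin{aligned}\|\delta(\lambda s)-\delta(s)\|&\le\Big(\frac{w_0}{w(s)}-\frac{w_0}{w(\lambda s)}+\varepsilon\log\lambda\Big)h\\&\le\big(\gamma_1(\lambda^{1+\varepsilon})+\varepsilon\log\lambda\big)h.\end{aligned}\tag{3.7}$$

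If instead $\psi(x)=0$, then $x$ is stationary and (3.4) gives $\|\delta'\|\le K_0h^2$. So (3.6) and the final bound in (3.7) again hold for small $h$.

These bounds therefore hold at every $x\in B$, for all $y\in B$ close enough to $x$, with constants independent of $x$. Since $B$ is convex, they extend along segments to all pairs $x,y\in B$. Thus, for $s\ge t_\varepsilon$,
$$\operatorname{Lip}\big(S(s+\tau)-S(s)\big)\le\Big(\frac14+2\varepsilon\Big)\frac\tau s,\qquad\operatorname{Lip}\big(S(\lambda s)-S(s)\big)\le\gamma_1(\lambda^{1+\varepsilon})+\varepsilon\log\lambda .$$
As $0$ is fixed, the first bound proves (1.1). Letting $\varepsilon\to0$ gives $L\le1/4$ and $L_\lambda\le\gamma_1(\lambda)$. None of these inequalities is strict, since otherwise the orbit of $x_*$ would converge by Corollary 3.2. $\square$

The remaining constants in Theorem 3.1 are attained in dimension one.

**Proposition 3.4.** *Let $q>0$. The formula $S(t)x=x(1+tx^{1/q})^{-q}$ defines a nonexpansive semigroup on $[0,1]$ with $S(t)x\le t^{-q}$, for which (3.1) fails for every choice of $K,\rho>0$. It has $L=\Gamma_{q+1}$ and $L_\lambda=\gamma_{q+1}(\lambda)$ for all $\lambda>1$.*

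*Proof.* For $x>0$ we have $S(t)x=(x^{-1/q}+t)^{-q}$. This gives the semigroup law, the bound and the failure of (3.1). With $p=q+1$,
$$\partial_xS(t)x=(1+tx^{1/q})^{-p}\in(0,1].$$
Hence $\operatorname{Lip}(S(\lambda s)-S(s))\le\gamma_p(\lambda)$ and
$$n\operatorname{Lip}\big(S(n+1)-S(n)\big)\le\sup_{a\ge0}\frac{pna}{(1+na)^{p+1}}=\Gamma_p .$$
Theorem 3.1 excludes $L<\Gamma_p$ and $L_\lambda<\gamma_p(\lambda)$. $\square$

**Remark 3.5.** The convergence theorem of [8] follows from Theorem 3.1, and the deduction shows why the linear constant is larger: a linear operator has many rapidly decaying orbits.

Let $T$ be bounded and linear with $L<1/e$. Choose an integer $q\geq1$ with $L<\Gamma_{q+1}$. Splitting $n$ into $q$ nearly equal parts gives $\|T^n(I-T)^q\|=O(n^{-q})$. So (3.1) yields
$$\|T^ny\|\le Ke^{-\rho n}\sup_k\|T^ky\|,\qquad y\in(I-T)^{q+1}E .$$
Choose an integer $J\geq1$ with $Ke^{-\rho J}\le1/2$. The supremum is finite, so it is attained at some $k<J$. Hence $\|T^ny\|\le K''e^{-\rho n}\|y\|$ on $(I-T)^{q+1}E$.

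Every $y\in(I-T)E$ satisfies $T^ky\to0$, and so is the limit of $(I-T^k)^qy\in(I-T)^{q+1}E$. Therefore $\|T^n(I-T)\|$ decays exponentially, and $T^n$ converges in norm.

Finally we measure the rate by the supremum which appears in (1.1).

**Theorem 3.6.** *Let $\omega:[0,\infty)\to(0,\infty)$ be nonincreasing with limit $0$. The following are equivalent:*

(i) *$\int_0^\infty\omega<\infty$;*

(ii) *every u.a.r. nonexpansive semigroup on a bounded closed convex subset $C$ of a Hilbert space with $\sup_{x\in C}\|S(s+1)x-S(s)x\|\le\omega(s)$ for all $s\ge0$ satisfies (1.2) with $D=C$.*

*If (i) fails, there is a convex gradient semigroup on $B$ which has an orbit that does not converge in norm and satisfies*
$$\sup_{x\in B}\|S(s+t)x-S(s)x\|\le\int_s^{s+t}\omega,\qquad s,t\ge0. \tag{3.8}$$

*Proof.* If (i) holds, then $S(n)$ converges uniformly on $C$. The argument of Corollary 3.2 shows that the limits are common fixed points and that $S(t)$ converges uniformly.

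Suppose that (i) fails. The function $\tilde\omega(t)=\int_t^{t+1}\omega$ is continuous, positive, nonincreasing and not integrable, and $\tilde\omega\le\omega$. So $\Omega(t)=1+\int_0^t\tilde\omega$ maps $[0,\infty)$ increasingly onto $[1,\infty)$. Define
$$m(1/\Omega(t))=\tilde\omega(t),\qquad m(0)=0,\qquad m(\ell)=m(1)\quad(\ell\ge1).$$
Lemma 2.4 applies, and the orbit of $x_*$ under $S=S_m$ does not converge.

Along a nonstationary orbit $x(t)$ in $B$, put $\ell=\psi(x(t))$ and $\theta=\Omega^{-1}(1/\ell)$. By (2.5),
$$\tilde\omega(\theta)\,\theta'=(1/\ell)'=\frac{m(\ell)\|\nabla\psi(x(t))\|^2}{\ell^2}\ge m(\ell)=\tilde\omega(\theta).$$
Hence $\theta(t)\ge t$, and
$$\|x'(t)\|\le m(\ell)=\tilde\omega(\theta(t))\le\omega(t).$$
This proves (3.8). Since $\omega(s)\to0$, the semigroup is u.a.r., and (ii) fails. $\square$

For example, $\omega(s)=1/((s+2)\log(s+2))$ gives a semigroup with a nonconvergent orbit for which $s\sup_B\|S(s+1)x-S(s)x\|\to0$, and $\sup_B\|S(\lambda s)x-S(s)x\|\to0$ for every $\lambda>1$. So Corollary 3.2 has no analogue for the supremum norm with any positive constant.
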